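\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Fb}{\bar F}
\newcommand{\Pb}{\bar\Phi}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{A note on the existence of equal-correlation partitions for elliptical distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask into how many quantile intervals of a linear benchmark an elliptical population can be split so that the conditional correlation matrices coincide, for every covariance matrix and every benchmark. We work in dimension $n\geq2$ and assume finite variance. We show that three cells are always possible and that this cannot be improved: the multivariate slash distribution with tail index $2<\nu\leq\pi/(\pi-2)$ admits no partition with four or more cells, and this threshold is exact. The number of cells guaranteed by a finite moment of order $p\geq2$ is $\min\{p,\sqrt{np}\}$, up to absolute constants. For the Student distribution with $\nu>2$ degrees of freedom every number $k\geq2$ of cells is possible, but the probability of an outer cell is doubly exponentially small in $k$.
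\end{abstract}

\section{Introduction}

Let $X$ be an elliptical random vector of dimension $n\geq2$ with a finite, non-degenerate covariance matrix $\Sigma$, and let the \emph{benchmark} $aX$ be a non-zero linear combination of its coordinates. Cut the population into $k$ cells at $k-1$ quantiles of the benchmark. We call the partition \emph{balanced} if the $k$ conditional correlation matrices of $X$ are equal, whatever $\Sigma$ and $a$ are. This is a property of the quantile levels and of the characteristic generator.

For normal $X$, Jaworski and Pitera~\cite{JP16} proved that a split close to 20/60/20 equalises even the conditional covariance matrices, and in \cite[Theorem 5.2]{JP17} they extended this to any number of cells. Their substitute for general elliptical vectors is \cite[Proposition 6.2]{JP17}: the correlation matrices agree provided that a scalar, the $K'$-invariant, takes the same value on all cells. They remark that such partitions exist for many elliptical laws, and compute them numerically for Student laws with three and four cells.

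In this note we determine how far this extension reaches. A balanced partition with three cells always exists, so every elliptical law with finite variance has its own version of the 20/60/20 rule. With more cells this fails, already for a standard normal variance mixture. For the multivariate slash distribution with tail index $\nu>2$,
\[
\text{a balanced partition with at least four cells exists}\iff \nu>\frac{\pi}{\pi-2}\approx2.752 .
\]
Moments restore existence at a rate which we find up to constants. If $\bE|X|^p<\infty$ for some $p\geq2$, then balanced partitions exist for all
\[
2\leq k\leq \tfrac1{800}\min\{p,\sqrt{np}\},
\]
while for every $n$ and $p\geq2$ some elliptical law with a finite $p$-th moment has none with more than $7\min\{p,\sqrt{np}\}$ cells. Finally, for power tails the second term of the tail expansion matters. The slash law never admits more than $3\nu+5$ cells. The Student law with the same tail index admits any number $k\geq2$ of cells, but the probability $\alpha$ of the smaller outer cell then satisfies
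\[
\log\log\frac1\alpha=\frac k2\log\frac{\nu}{\nu-2}+O_\nu(1).
\]

Equalities between conditional second moments are used in goodness-of-fit tests for financial data (see \cite{JelPit,Wozny}), and our results limit the number of cells available to tests based on balanced partitions. For instance, under a fixed Student model a sample of size $M$ has at least one expected observation in each cell only if $k=O(\log\log M)$.

We know of no earlier existence or non-existence theorem for balanced partitions outside the normal case. Bieniek, Jelito and Pitera~\cite{BJP} keep the normal law and show that balance may become impossible when variance is replaced by another measure of dispersion. Kalkbrener and Packham~\cite{KP} study a single tail cell of a normal variance mixture and find the limit of its correlation. The leading term of our expansion~\eqref{eq:expansion} corresponds to their result.

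Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:tools} contains three facts about the $K'$-invariant on intervals. They lead to the existence result, Theorem~\ref{T:exist}, in Section~\ref{sec:exist}. Section~\ref{sec:slash} treats the slash distribution (Theorem~\ref{T:slash}), and Section~\ref{sec:sharp} shows that the moment bound has the right order (Theorem~\ref{T:sharp}). Section~\ref{sec:student} deals with power tails and the Student distribution.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n\geq2$ and $X\stackrel{d}{=}\mu+RAU$, where $A$ is an invertible matrix, $U$ is uniform on the unit sphere of $\bR^n$, and $R>0$ is independent of $U$ with $\bE[R^2]<\infty$. We set $V:=RU$ and $Y:=V_1$. Every benchmark has the law of $Y$ up to location and scale. The variable $Y$ has an even density $f$, which is positive on $(-\omega,\omega)$, where $\omega:=\operatorname{ess\,sup}R\leq\infty$. Let
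\[
\Fb(x):=\bP[Y>x],\qquad L(x):=\bE[(Y-x)_+],\qquad h(x):=\int_x^\infty tf(t)\dd t .
\]
The function $h$ is even, continuous, positive on $(-\omega,\omega)$ and non-increasing on $[0,\infty)$. For every interval $I$ we have
\begin{equation}\label{eq:h}
\bE[V_2^2;\,Y\in I]=\int_I h(t)\dd t;
\end{equation}
cf.\ \cite[Proposition 3.2]{JP17}. Indeed, by conditioning and scaling we may take $R=1$. Then $f(t)\propto(1-t^2)^{(n-3)/2}$, and both $\bE[V_2^2\,|\,Y=t]$ and $h(t)/f(t)$ equal $(1-t^2)/(n-1)$.

For an interval $(x,y)$ let $P(x,y)$ be its probability and $m(x,y)$ the conditional mean of $Y$ on it. Put
\[
N(x,y):=\min_{c\in\bR}\int_x^y(t-c)^2f(t)\dd t,\qquad D(x,y):=\int_x^yh(t)\dd t,\qquad \rho:=\frac ND .
\]
By \eqref{eq:h}, $\rho(I)=\Var[Y\,|\,Y\in I]/\Var[V_2\,|\,Y\in I]$ is the reciprocal of the $K'$-invariant of \cite{JP17}. It does not change when $R$ and $I$ are rescaled together, so we do not normalise $R$.

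\begin{definition}
Cut points $-\omega<b_1<\dots<b_{k-1}<\omega$, where $k\geq2$, form a \emph{balanced $k$-partition} if $\rho$ takes the same value $v$ on the $k$ intervals into which they divide $(-\omega,\omega)$. We call $v$ the \emph{level} of the partition.
\end{definition}

This agrees with the description in the Introduction. Equal values of $\rho$ give equal correlation matrices by \cite[Proposition 6.2]{JP17}. Conversely, if the benchmark is $X_1$ and $r:=\operatorname{Cor}[X_1,X_2]\neq0$, then the conditional correlation of $X_1$ and $X_2$ equals $r/\sqrt{r^2+(1-r^2)/\rho}$, which determines $\rho$. We do not require the partition to be symmetric. We do require the cells to be intervals, as in Theorem 5.2 and the tables of \cite{JP17}. For arbitrary Borel cells, existence follows at once from Lyapunov's convexity theorem applied to the densities $f$, $tf$, $t^2f$ and $h$.

For the tail $(x,\infty)$ we write $m(x)$, $N(x)$, $D(x)$ and
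\[
T(x):=\rho(x,\infty).
\]
Note that $T(-\infty)=1$. Fubini's theorem gives $D(x)=\bE[Y(Y-x);\,Y>x]$, and so
\begin{equation}\label{eq:tail}
D(x)=xL(x)+2\int_x^\infty L(t)\dd t,\qquad D(x)-N(x)=h(x)(m(x)-x)=m(x)L(x).
\end{equation}
Where $f$ is continuous we have $N'(x)=-(m(x)-x)^2f(x)$, and hence
\begin{equation}\label{eq:deriv}
D(x)T'(x)=T(x)h(x)-(m(x)-x)^2f(x).
\end{equation}
A variance on $(x,y)$ is at most $(y-x)^2/4$. Therefore, for $-\omega<x<y<\omega$,
\begin{equation}\label{eq:short}
\rho(x,y)\leq\frac{(y-x)P(x,y)}{4\min\{h(x),h(y)\}},
\end{equation}
and $\rho$ remains continuous if we set $\rho(x,x):=0$ for $|x|<\omega$.

The law of total variance gives $N(x)=N(x,y)+N(y)+Q(x,y)$, where
\[
Q(x,y):=\frac{P(x,y)\Fb(y)}{P(x,y)+\Fb(y)}\,\big(m(y)-m(x,y)\big)^2>0 .
\]
Thus $\rho(x,y)=v$ implies
\begin{equation}\label{eq:merge}
Q(x,y)=(T(x)-v)D(x)-(T(y)-v)D(y).
\end{equation}
In particular, if $x<y$ are the last two cut points of a balanced partition, then $v=T(y)$ and
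\begin{equation}\label{eq:last}
(T(x)-T(y))D(x)=Q(x,y)>0 .
\end{equation}
All our non-existence results rest on this relation.

Finally, let $W>0$ have a non-increasing density on $(0,\infty)$. By Khinchin's theorem $W\stackrel{d}{=}\xi W'$, with $\xi$ uniform on $(0,1)$ and independent of $W'$. Then $\Var[W]=\bE[W'^2]/3-\bE[W']^2/4$, which gives
\begin{equation}\label{eq:khin}
\Var[W]\geq\tfrac13\bE[W]^2,\qquad\text{and}\qquad\Var[W]\leq\tfrac19\ell^2\ \text{ if }W\leq\ell .
\end{equation}

\section{$K'$-invariant on intervals}\label{sec:tools}

We start with an existence criterion. Its proof uses the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma in the way familiar from fair division; cf.\ \cite{Su}.

\begin{proposition}\label{P:kkm}
Let $k\geq3$ and $b\in(0,\omega)$. Suppose that every partition of $(-\omega,\omega)$ into at most $k$ intervals has a cell with $\rho>T(b)$. Then a symmetric balanced $k$-partition exists.
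\end{proposition}

\begin{proof}
Let $j:=\lceil k/2\rceil$ and consider the simplex of points $0=t_0\leq t_1\leq\dots\leq t_j=b$. Put $I_1:=(0,t_1)$ for even $k$ and $I_1:=(-t_1,t_1)$ for odd $k$. Put $I_i:=(t_{i-1},t_i)$ for $1<i<j$, and $I_j:=(t_{j-1},\omega)$. The non-empty $I_i$ and their mirror images form a partition into at most $k$ intervals, so $\max_l\rho(I_l)>T(b)$.

The closed sets $A_i:=\{\rho(I_i)=\max_l\rho(I_l)\}$ cover the simplex. On the facet $t_i=t_{i-1}$ we have $\rho(I_i)\in\{0,T(b)\}$, so $A_i$ misses this facet. By the KKM lemma the sets $A_1,\dots,A_j$ have a common point. It lies on no facet and gives the required partition.
\end{proof}

Next, moments provide a tail on which $\rho$ is small.

\begin{proposition}\label{P:peak}
Let $p>2$ and let $x^{p-1}L(x)\to0$ as $x\to\infty$. Then $T(b)\leq1/(p-1)$ for some $b\in(0,\omega)$.
\end{proposition}

\begin{proof}
Let $b\in(0,\omega)$ maximise $x^{p-1}L(x)$. Since $L'=-\Fb$, we have $(p-1)L(b)=b\Fb(b)$, that is, $m(b)=pb/(p-1)$. Also $L(t)\leq L(b)(b/t)^{p-1}$, so \eqref{eq:tail} gives $D(b)\leq pbL(b)/(p-2)$. Hence $1-T(b)=m(b)L(b)/D(b)\geq(p-2)/(p-1)$.
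\end{proof}

The last tool says that $\rho$ cannot be small on all cells unless there are many of them, uniformly in the law of $R$. The estimate of $N$ by the cube of a mass is borrowed from the theory of scalar quantisation.

\begin{proposition}\label{P:many}
If $(-\omega,\omega)$ is partitioned into $k$ intervals with $\rho\leq v$ on each, then
\[
k>\min\Big\{\frac1{392\,v},\ \frac1{28}\sqrt{\frac nv}\Big\}.
\]
\end{proposition}

\begin{proof}
Write $Y=SZ$ with $Z:=\sqrt nU_1$ and $S:=R/\sqrt n$, and rescale so that $\bE[S^2]=1$. The subscript $0$ marks quantities computed for $Z$. On $(-\sqrt n,\sqrt n)$ we have
\[
h_0=\tau f_0\propto(n-z^2)^{(n-1)/2},\qquad \tau(z):=\frac{n-z^2}{n-1}\leq2,\qquad -\frac{h_0'(z)}{h_0(z)}=\frac z{\tau(z)} .
\]
The function $D_0$ decreases from $1/2$ to $0$ on $[0,\sqrt n]$. Define $J$ on $[0,1/2]$ by $J(D_0(z))=h_0(z)$. Since $J'(D_0(z))=z/\tau(z)$ increases with $z$, the function $J$ is concave.

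We claim that
\begin{equation}\label{eq:cube}
D_0(x,y)^3\leq24\,N_0(x,y)\,h_0(x)^2,\qquad0\leq x<y\leq\infty .
\end{equation}
We may assume that $y\leq\sqrt n$. If $n\geq3$, then $f_0\leq f_0(x)$ on $(x,y)$, so $N_0\geq P_0^3/(12f_0(x)^2)$, while $D_0\leq\tau(x)P_0$. If $n=2$, then $f_0\geq f_0(x)$ on $(x,y)$, so $N_0\geq f_0(x)(y-x)^3/12$, while $D_0\leq h_0(x)(y-x)$. In both cases $D_0^3\leq12\tau(x)h_0(x)^2N_0$, which proves \eqref{eq:cube}.

Let $\tilde\bE$ be the expectation under the probability measure $S^2\dd\bP$. Then $D(x,y)=\tilde\bE[D_0(x/S,y/S)]$ and $N(x,y)\geq\tilde\bE[N_0(x/S,y/S)]$. From \eqref{eq:cube} and the inequalities of H\"older and Jensen we get, for $0\leq x<y$,
\begin{equation}\label{eq:cube2}
D(x,y)^3\leq24\,N(x,y)\,\tilde\bE[J(D_0(x/S))]^2\leq24\,N(x,y)\,J(D(x))^2 .
\end{equation}

If $0$ lies inside a cell $(x,y)$, we may assume after a reflection that $|x|\leq y$. Then $\rho(0,y)\leq2\rho(x,y)$. In all cases we obtain points $0=x_0<\dots<x_j=\omega$ with $j\leq k$ and $\rho(x_{i-1},x_i)\leq2v$. Define $0=z_0<\dots<z_j=\sqrt n$ by $D_0(z_i)=D(x_i)$. With $\delta:=7\sqrt v$, inequality \eqref{eq:cube2} yields
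\begin{equation}\label{eq:step}
\int_{z_{i-1}}^{z_i}h_0(z)\dd z\leq\delta\,h_0(z_{i-1}).
\end{equation}
Let $z^*:=\min\{\sqrt n/2,\,1/(4\delta)\}$. On $[0,z^*]$ we have $-h_0'/h_0\leq4z/3\leq1/(3\delta)$. Across a subinterval of length $2\delta$, the function $h_0$ therefore drops at most by the factor $\exp(2/3)<2$. By \eqref{eq:step}, each $(z_{i-1},z_i)$ meets $[0,z^*]$ in a set of length less than $2\delta$. Hence $k>z^*/(2\delta)$, which is the assertion.
\end{proof}

\section{Existence of balanced partitions}\label{sec:exist}

We now combine the three propositions.

\begin{theorem}\label{T:exist}
Let $X$ be an elliptical vector as in Section~\ref{sec:prelim}. A symmetric balanced $k$-partition exists in each of the following cases:
\begin{enumerate}
\item[1)] $k=2$ or $k=3$;
\item[2)] $\bE|X|^p<\infty$ for some $p>2$, and $2\leq k\leq\frac1{800}\min\{p,\sqrt{np}\}$.
\end{enumerate}
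In particular, if all moments of $X$ are finite, then it exists for every $k\geq2$.
\end{theorem}

\begin{proof}
1) For $k=2$ we cut at $0$. Let $k=3$. As $b\downarrow0$ we have $\rho(-b,b)\to0$ and $T(b)\to T(0)>0$. By continuity it is enough to rule out that $\rho(-b,b)<T(b)$ for all $b\in(0,\omega)$. Suppose that this holds. Integration by parts and \eqref{eq:tail} give
\[
1-\rho(-b,b)=\frac{b\,h(b)}{D(0,b)},\qquad1-T(b)=\frac{(m(b)-b)h(b)}{D(b)} .
\]
Hence $(m(b)-b)/b<D(b)/D(0,b)\to0$ as $b\uparrow\omega$. This means that $-bL'(b)/L(b)\to\infty$, so Proposition~\ref{P:peak} applies with every $p>2$. Thus $\inf_{(0,\omega)}T=0$. As $T$ is continuous and positive on $[0,\omega)$, we get $\liminf_{b\uparrow\omega}T(b)=0$. This is a contradiction, because $\rho(-b,b)\to1$.

2) We have $x^{p-1}L(x)\leq\bE[Y^p;\,Y>x]\to0$, so Proposition~\ref{P:peak} gives $b$ with $T(b)\leq2/p$. By Proposition~\ref{P:many}, a partition with $\rho\leq2/p$ on all cells has more than $\min\{p/784,\sqrt{np}/40\}\geq k$ cells. For $k\geq3$ we can therefore apply Proposition~\ref{P:kkm}.
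\end{proof}

A normal variance mixture is defined in every dimension, with the same function $\rho$. For such laws we may take $n\geq p$, and case 2) covers all $2\leq k\leq p/800$.

\section{Multivariate slash}\label{sec:slash}

In this section and the next, $\nu>2$ and $\kappa:=\nu/(\nu-1)$, and $S$ is a Pareto variable with $\bP[S>s]=s^{-\nu}$ for $s\geq1$. The following observation is common to both sections.

\begin{proposition}\label{P:pareto}
Let $Y=SZ$, where $Z$ is independent of $S$ and has an even density which is non-increasing on $(0,\infty)$. Then every balanced partition has level $v\geq1/(3\nu+1)$. If, in addition, $T$ is non-decreasing on $[x_0,\infty)$, then all but at most four of its cells lie in $(-x_0,x_0)$.
\end{proposition}

\begin{proof}
Up to a reflection, the last cut point $x$ is non-negative, and $v=T(x)$. Since $\bE[S\,|\,S>s]\geq\kappa s$ for all $s$, we have $m:=m(x)\geq\kappa x$. Thus $d:=m-x\geq m/\nu$. The density $f$ is non-increasing on $(0,\infty)$, so $\sigma^2:=\Var[Y\,|\,Y>x]\geq d^2/3$ by \eqref{eq:khin}. Now \eqref{eq:tail} gives $T(x)=\sigma^2/(\sigma^2+md)\geq1/(1+3\nu)$.

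For the second claim let $k\geq5$. By \eqref{eq:last} we have $b_{k-2}<x_0$, and by reflection $b_2>-x_0$.
\end{proof}

The \emph{multivariate slash distribution} with tail index $\nu$ corresponds to $V=SG$, where $G$ is a standard normal vector independent of $S$; see \cite{LS}. Let $\varphi$ and $\Pb$ be the standard normal density and survival function, and let
\[
e(x):=\varphi(x)/\Pb(x)-x>0,\qquad x\geq0 .
\]
The normal hazard rate $x+e(x)$ is increasing. The variance of the normal law truncated to $(x,\infty)$ is $1-e(x)(x+e(x))$, so $e(x)(x+e(x))<1$. We also need Boyd's bound~\cite{Boyd} on the Mills ratio,
\[
\frac{\Pb(x)}{\varphi(x)}\leq\frac{\pi}{2x+\sqrt{(\pi-2)^2x^2+2\pi}},\qquad x\geq0,
\]
which can be rewritten as
\begin{equation}\label{eq:boyd}
\tfrac\pi2\,e(x)^2+(\pi-2)\,x\,e(x)\geq1 .
\end{equation}

\begin{theorem}\label{T:slash}
Let $X$ have the multivariate slash distribution with tail index $\nu>2$, in any dimension $n\geq2$.
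\begin{enumerate}
\item[1)] If $\nu\leq\pi/(\pi-2)$, then there is no balanced $k$-partition with $k\geq4$.
\item[2)] If $\nu>\pi/(\pi-2)$, then there is a balanced $4$-partition.
\item[3)] For every $\nu>2$, there is no balanced $k$-partition with $k>3\nu+5$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $x>0$ put $g(x):=x^{-\nu}\int_0^xz^\nu\varphi(z)\dd z$, and let $g(0):=0$ and $\theta:=\Pb/\Fb$. We condition on $G_1$ and use $\bE[S^j;\,S>s]=\frac\nu{\nu-j}\max\{1,s\}^{j-\nu}$ for $j=0,1,2$. Omitting the argument $x\geq0$, we get
\begin{equation}\label{eq:sl1}
\Fb=\Pb+g,\quad xf=\nu g,\quad h=\kappa(\varphi+xg),\quad D=\frac{\nu\Pb+xh}{\nu-2},\quad m=\kappa(x+\theta e).
\end{equation}
Consequently,
\begin{equation}\label{eq:sl2}
m-x=\frac{x+\nu\theta e}{\nu-1},\qquad me<\kappa,\qquad h\geq\kappa x\Fb,\qquad \frac hf\geq\frac{x^2}{(\nu-1)(1-\theta)},
\end{equation}
where the last inequality is for $x>0$. By \eqref{eq:tail} and $h\theta=m\Pb$ we have $(\nu-1)(D-N)=xh+\nu\Pb me$. Subtracting $(\nu-2)D=xh+\nu\Pb$ gives the key identity
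\begin{equation}\label{eq:key}
\frac1{\nu-1}-T(x)=\frac{\kappa\,\Pb(x)\,\big(m(x)e(x)-1\big)}{D(x)} .
\end{equation}

\smallskip
1) Let $\nu\leq\pi/(\pi-2)$, so that $\nu<3$ and $\kappa\geq\pi/2$. We proceed in three steps.

\emph{Step 1: $T\leq1/(\nu-1)$ on $[0,\infty)$.} We use first the monotonicity of the normal hazard rate and then Chebyshev's inequality for monotone functions of $S$:
\[
f(x)=\bE[S^{-1}\varphi(x/S)]\leq(x+e)\,\bE[S^{-1}\Pb(x/S)]\leq(x+e)\,\frac\nu{\nu+1}\,\Fb(x).
\]
Hence $e(1-\theta)=exf/(\nu\Fb)\leq x/(\nu+1)$, and
\[
me=\kappa e\big(x+e-e(1-\theta)\big)\geq\kappa e^2+\frac{\nu^2}{\nu^2-1}\,xe .
\]
Here $\nu^2/(\nu^2-1)\geq\pi^2/(4\pi-4)>1.15>\pi-2$. Thus $me\geq1$ by \eqref{eq:boyd}, and the claim follows from \eqref{eq:key}.

Suppose now that a balanced partition has at least three cut points. After a reflection, its last two cut points satisfy $0\leq x<y$, and $\rho(x,y)=T(y)$.

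\emph{Step 2: $y>2$ and $y>2x$.} Inserting $me<\kappa$ and $D\geq\nu\Pb/(\nu-2)$ into \eqref{eq:key}, we get $T(y)\geq(\nu-1)^{-2}>1/4$. On the other hand, Chebyshev's inequality gives
\begin{equation}\label{eq:hf}
\frac{h(t)}{f(t)}=\frac{\bE[S\varphi(t/S)]}{\bE[S^{-1}\varphi(t/S)]}\geq\frac{\bE[S]}{\bE[S^{-1}]}=\frac{\nu+1}{\nu-1},
\end{equation}
a bound valid for every $\nu>2$. Together with \eqref{eq:sl2} and $\nu<3$, it shows that $h/f\geq\max\{2,x^2/2\}$ on $(x,y)$. By \eqref{eq:khin},
\[
\rho(x,y)\leq\frac{(y-x)^2}{9\max\{2,x^2/2\}} .
\]
If $y\leq2$ or $y\leq2x$, this is at most $2/9<1/4$, which is impossible.

\emph{Step 3: two incompatible bounds on $Q(x,y)$.} As $\nu<3$ and $y>2$, we have
\begin{align*}
y^3g(y)&\geq\int_0^2z^3\varphi(z)\dd z=2\varphi(0)-6\varphi(2)>0.47,\\
y^3\Fb(y)&\geq\bE[\min\{2,(G_1)_+\}^3]=2\varphi(0)-6\varphi(2)+8\Pb(2)>0.65,\\
y^2\Pb(y)&\leq4\Pb(2)<0.092 .
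\end{align*}
The last line holds because the normal hazard rate at $t\geq2$ exceeds $2/t$. By \eqref{eq:sl1} and \eqref{eq:sl2}, $D(y)/D(0)\geq2yh(y)/\nu\geq y^2\Fb(y)$. Hence \eqref{eq:last}, Step 1 and \eqref{eq:key} give
\[
Q(x,y)\leq\Big(\frac1{\nu-1}-T(y)\Big)D(0)\leq\kappa(\kappa-1)\frac{\Pb(y)}{y^2\Fb(y)}<0.15\,\frac{\kappa(\kappa-1)}y .
\]
Next, $f$ is decreasing on $(0,\infty)$ and $x<y/2$. Thus $P(x,y)\geq yf(y)/2\geq g(y)$ and $m(x,y)\leq3y/4$. Moreover, $\Fb(y)\geq g(y)$ and $m(y)\geq\kappa y$. Since
\[
(\kappa-\tfrac34)^2-\tfrac34\kappa(\kappa-1)=\tfrac14(\kappa-\tfrac32)^2\geq0,
\]
the definition of $Q$ yields
\[
Q(x,y)\geq\tfrac12\,g(y)\,(\kappa-\tfrac34)^2y^2>0.17\,\frac{\kappa(\kappa-1)}y .
\]
This contradiction proves 1).

\smallskip
2) Now $m(0)e(0)=2\kappa/\pi<1$, so $T(0)>1/(\nu-1)$ by \eqref{eq:key}. The same identity shows that $T(y)\to1/(\nu-1)$ as $y\to\infty$, because $me$ is bounded and $D$ decays polynomially. Thus $\rho(0,y)-T(y)$ is negative for small $y$ and positive for large $y$. If $y$ is a zero of this function, then $-y,0,y$ form a balanced partition.

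\smallskip
3) Let $x\geq x_0:=\sqrt{3\nu}$ and $u:=\nu\theta/x^2\leq\theta/3$. From \eqref{eq:key}, $me<\kappa$ and $D\geq\kappa x^2\Fb/(\nu-2)$ we get $(\nu-1)T\geq1-u$. From \eqref{eq:sl2} and $e<1/x$ we get $(\nu-1)(m-x)\leq x(1+u)$. Since $(1-\theta)(1+u)^2\leq(1-3u)(1+u)^2\leq1-u$, it follows that
\[
T\,\frac hf\geq\frac{(1-u)\,x^2}{(\nu-1)^2(1-\theta)}\geq(m-x)^2 .
\]
By \eqref{eq:deriv}, $T$ is non-decreasing on $[x_0,\infty)$, and Proposition~\ref{P:pareto} applies. As $h\geq f$ by \eqref{eq:hf}, a cell of length $\ell$ satisfies $1/(3\nu+1)\leq\rho\leq\ell^2/4$. At least $k-4$ cells lie in $(-x_0,x_0)$, so $k-4\leq\sqrt{3\nu(3\nu+1)}\leq3\nu+1$.
\end{proof}

\section{Sharpness of the moment bound}\label{sec:sharp}

The slash law shows that Theorem~\ref{T:exist} has the right order when $p\leq n$. For $p>n$ we use a Pareto radius instead.

\begin{theorem}\label{T:sharp}
For every $n\geq2$ and $p\geq2$ there is an $n$-dimensional elliptical vector $X$ with a density and with $\bE|X|^p<\infty$ which has no balanced $k$-partition for any $k>7\min\{p,\sqrt{np}\}$.
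\end{theorem}

\begin{proof}
Take $\nu:=p+1$. If $p\leq n$, we use the slash law, for which Theorem~\ref{T:slash} gives $k\leq3p+8\leq7p$.

Let $p>n$ and $d:=\max\{n,3\}$. Let $X=V$ consist of the first $n$ coordinates of $SU'$, where $U'$ is uniform on the unit sphere of $\bR^d$ and independent of $S$. The density of $U_1'$ is non-increasing on $(0,\infty)$. For $x\geq1$ we have $\Fb(x)=x^{-\nu}\bE[(U_1')_+^\nu]$, so $T$ is constant on $[1,\infty)$. By Proposition~\ref{P:pareto}, a balanced $k$-partition has level at least $v_0:=1/(3\nu+1)$, and at least $k-4$ of its cells lie in $(-1,1)$.

Let $I=(x,y)$ be such a cell, with conditional mean $m$ and conditional variance $\sigma^2$. Since $S\geq1$,
\[
\bE[V_2^2\,|\,Y\in I]=\frac{\bE[S^2-Y^2\,|\,Y\in I]}{d-1}\geq\frac{1-m^2-\sigma^2}{d-1},
\]
and therefore $v_0(1-m^2)\leq d\sigma^2$. Write $x=\sin(\gamma-\delta)$ and $y=\sin(\gamma+\delta)$ with $\gamma\pm\delta\in[-\pi/2,\pi/2]$. As $(y-Y)(Y-x)\geq0$ on the cell,
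\[
\sigma^2\leq(y-m)(m-x)=(1-m^2)\sin^2\delta-(m\cos\delta-\sin\gamma)^2\leq(1-m^2)\,\delta^2 .
\]
Thus $\delta\geq\sqrt{v_0/d}$. The angles $2\delta$ of these cells add up to at most $\pi$. Using $d\leq3n/2$ and $3\nu+1\leq5p$, we obtain
\[
k\leq4+\tfrac\pi2\sqrt{d(3\nu+1)}\leq\big(2+\tfrac\pi2\sqrt{7.5}\big)\sqrt{np}\leq7\sqrt{np}.\qedhere
\]
\end{proof}

We have not tried to optimise the constants $1/800$ and $7$.

\section{Power tails and the Student distribution}\label{sec:student}

Theorem~\ref{T:exist} does not tell which laws with power tails admit arbitrarily many cells. To study this we use the second-order condition common in tail index estimation (see~\cite{HW}):
\begin{equation}\label{eq:hall}
\bP[R>r]=c_0r^{-\nu}\big(1+cr^{-\eta}+o(r^{-\eta})\big),\qquad r\to\infty,
\end{equation}
where $c_0>0$, $\nu>2$, $\eta>0$ and $c\neq0$. For a balanced partition, let $\alpha$ be the smaller of the probabilities of its two outer cells.

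\begin{theorem}\label{T:hall}
Assume \eqref{eq:hall} and let $q:=1+\eta/(\nu-2)$.
\begin{enumerate}
\item[1)] If $c(\eta-\nu)<0$, then balanced $k$-partitions exist only for finitely many $k$.
\item[2)] If $c(\eta-\nu)>0$, then there is $c_1>0$, depending on the law, such that every balanced $k$-partition satisfies $\alpha\leq\exp(-c_1q^{k/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
We write $\asymp$ for equality up to positive factors bounded away from $0$ and $\infty$. All constants depend only on the law. Conditioning on $U_1\leq1$, we see that $\Fb$ satisfies \eqref{eq:hall} with new constants $c_0'$ and $c'$, where $c'$ has the sign of $c$. Put $s:=\nu+\eta$ and $\epsilon:=c'x^{-\eta}$. Integration gives
\begin{align*}
L(x)&=c_0'x^{1-\nu}\Big(\frac1{\nu-1}+\frac{\epsilon+o(\epsilon)}{s-1}\Big),\\
\int_x^\infty L(t)\dd t&=c_0'x^{2-\nu}\Big(\frac1{(\nu-1)(\nu-2)}+\frac{\epsilon+o(\epsilon)}{(s-1)(s-2)}\Big).
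\end{align*}
We insert this into $D=xL+2\int_x^\infty L$ and $N=2\int_x^\infty L-L^2/\Fb$, and obtain
\[
D\sim\frac{c_0'\,\nu\,x^{2-\nu}}{(\nu-1)(\nu-2)},\qquad(\nu-1)N-D=c_0'x^{2-\nu}\,\frac{\eta(\eta-\nu)\,\epsilon+o(\epsilon)}{(\nu-1)(s-1)(s-2)} .
\]
Therefore
\begin{equation}\label{eq:expansion}
T(x)=\frac1{\nu-1}+(\lambda+o(1))\,x^{-\eta},
\end{equation}
where $\lambda\neq0$ has the sign of $c(\eta-\nu)$.

In particular, $v_0:=\inf_{x\geq0}T(x)>0$, and every balanced partition has level $v\geq v_0$. We draw two conclusions from \eqref{eq:short}. First, the number of cut points in any fixed compact interval is bounded uniformly over balanced partitions. Second, since $h(y)\geq y\Fb(y)$, a bounded cell $(x,y)$ with $x>0$ satisfies $4v_0\leq(1-x/y)\Fb(x)/\Fb(y)$. Hence there are $x_0,\delta>0$ such that $y\geq(1+\delta)x$ for every such cell with $x\geq x_0$. Enlarging $x_0$, we get from \eqref{eq:expansion} that
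\begin{equation}\label{eq:diff}
\frac{T(x)-T(z)}\lambda\asymp x^{-\eta}\qquad\text{for }x\geq x_0,\ z\geq(1+\delta)x .
\end{equation}

If $\lambda<0$, then \eqref{eq:last} and \eqref{eq:diff} force $b_{k-2}<x_0$, and likewise $b_2>-x_0$. So all cut points but two lie in $[-x_0,x_0]$, which proves 1).

Let $\lambda>0$. Consider a bounded cell $(x,y)$ with $x\geq x_0$, and let $z\geq y$ be the last cut point. Then $v=T(z)$, and $T(y)\geq v$ by \eqref{eq:diff}. From \eqref{eq:merge} we get
\[
(T(x)-T(y))D(x)\leq Q(x,y)\leq(T(x)-T(z))D(x),
\]
so $Q(x,y)\asymp x^{2-\nu-\eta}$. On the other hand, $P(x,y)/\Fb(x)\asymp1$ because $y\geq(1+\delta)x$. Also $m(y)-m(x,y)\asymp y$, because $m(y)\sim\nu y/(\nu-1)$. The definition of $Q$ thus gives $Q(x,y)\asymp y^{2-\nu}$. Comparing the two estimates, we find $C>0$ with $|\log y-q\log x|\leq(q-1)C$, that is,
\begin{equation}\label{eq:rec}
\log y-C\geq q(\log x-C),\qquad\log y+C\leq q(\log x+C).
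\end{equation}
Fix $x_1\geq x_0$ with $\log x_1\geq C+1$. For large $k$, and up to a reflection, there are $j\geq k/2-O(1)$ cut points in $(x_1,\infty)$. By \eqref{eq:rec}, $\log b_{k-1}\geq q^{j-1}$. Since $\alpha\leq\Fb(b_{k-1})\asymp b_{k-1}^{-\nu}$, this proves 2) for large $k$. For the remaining $k$ we use $\alpha\leq1/2$ and decrease $c_1$.
\end{proof}

We do not claim that all $k$ occur for every law in case 2), and we do not treat $\eta=\nu$. For the Student law, however, all $k$ do occur and the rate in Theorem~\ref{T:hall} is attained. In particular, the partitions approximated in \cite[Table 2]{JP17} exist.

\begin{theorem}\label{T:student}
Let $X$ have the multivariate Student distribution with $\nu>2$ degrees of freedom. Then a symmetric balanced $k$-partition exists for every $k\geq2$. Moreover, there are $c_1,c_2>0$, depending only on $\nu$, such that every balanced $k$-partition satisfies
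\[
c_1\Big(\frac\nu{\nu-2}\Big)^{k/2}\leq\log\frac1\alpha\leq c_2\Big(\frac\nu{\nu-2}\Big)^{k/2}.
\]
\end{theorem}

\begin{proof}
The function $\rho$ does not depend on $n$, so we take $n=2$. The density of $R$ is proportional to $r(\nu+r^2)^{-(\nu+2)/2}$. Hence \eqref{eq:hall} holds with $\eta=2<\nu$ and $c<0$, and $q=\nu/(\nu-2)$. The left inequality follows from Theorem~\ref{T:hall}. The rest is based on the claim
\begin{equation}\label{eq:above}
T(x)>\frac1{\nu-1}=\lim_{t\to\infty}T(t),\qquad-\infty\leq x<\infty .
\end{equation}

Put $s(x):=\sqrt{\nu+x^2}$ and $w(x):=(\nu-1)x+s(x)$. Then $w$ is increasing, $f\propto s^{-\nu-1}$ and $h=s^2f/(\nu-1)$. We first show that $(\nu-1)m>w$. This is clear where $w\leq0$. On the half-line $\{w>0\}$ we have
\[
-\Big(\frac{s^2f}w\Big)'-f=\frac{(\nu-2)\,s\,(s-x)f}{w^2}>0 .
\]
Integrating over $(x,\infty)$ gives $s^2f/w>\Fb$, as required. Thus $m-x>s/(\nu-1)$ on $\bR$. By \eqref{eq:deriv}, $T'<0$ at every point where $T\leq1/(\nu-1)$. From such a point on, $T$ would be strictly decreasing, which contradicts the limit in \eqref{eq:expansion}. Together with $T(-\infty)=1$ this proves \eqref{eq:above}.

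Fix $k\geq3$ and suppose that the assumption of Proposition~\ref{P:kkm} fails for $b=1,2,\dots$. For each $b$ choose a partition into at most $k$ intervals with $\rho\leq T(b)$ on all cells. Along a subsequence, the number of cells is constant and all endpoints converge in $[-\infty,\infty]$. One of the cells then converges to $(x,\infty)$ with $x<\infty$. In the limit $T(x)\leq1/(\nu-1)$, contrary to \eqref{eq:above}. So a symmetric balanced $k$-partition exists. For $k=2$ we cut at $0$.

It remains to prove the right inequality. After a reflection, $\alpha=\Fb(z)$ with $z:=b_{k-1}$, and we may assume that $z$ exceeds a large constant. The level is $v=T(z)=T(-b_1)$, and it tends to $1/(\nu-1)$ as $z\to\infty$. By \eqref{eq:above} this forces $-b_1\to\infty$, and then $-b_1/z\to1$ by \eqref{eq:expansion}.

Let $x_1$ and $C$ be as in the proof of Theorem~\ref{T:hall}, and let $(x,y)$ be the cell with $x\leq x_1<y$, so that $y\leq z$. The endpoint $y$ is bounded by a constant $x_2$. Otherwise, along a sequence of balanced partitions, we would have $y\to\infty$ and $x\to x^*\in[-\infty,x_1]$. Then $\rho(x,y)=T(z)$ would give $T(x^*)=1/(\nu-1)$, contrary to \eqref{eq:above}. The same argument applies on the negative half-line.

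One of the half-lines $(x_1,\infty)$ and $(-\infty,-x_1)$ contains at most $k/2$ cut points. By \eqref{eq:rec}, its outermost cut point $b$ satisfies $\log|b|\leq q^{k/2}(\log x_2+C)$. Since $|b|\asymp z$ and $\alpha\asymp z^{-\nu}$, the proof is complete.
\end{proof}

\begin{thebibliography}{10}

\bibitem{BJP} A.~Bieniek, D.~Jelito, M.~Pitera, Rigidity of conditional dispersion for Gaussian vectors and uniqueness of the 20/60/20 rule, arXiv:2612.27119 (2026).

\bibitem{Boyd} A.~V.~Boyd, Inequalities for Mills' ratio, \emph{Rep. Statist. Appl. Res. Un. Japan. Sci. Engrs.} 6 (1959), 44--46.

\bibitem{HW} P.~Hall, A.~H.~Welsh, Adaptive estimates of parameters of regular variation, \emph{Ann. Statist.} 13 (1985), 331--341.

\bibitem{JP16} P.~Jaworski, M.~Pitera, The 20-60-20 rule, \emph{Discrete Contin. Dyn. Syst. Ser. B} 21 (2016); arXiv:1501.02513.

\bibitem{JP17} P.~Jaworski, M.~Pitera, A note on conditional covariance matrices for elliptical distributions, arXiv:1703.00918 (2017).

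\bibitem{JelPit} D.~Jelito, M.~Pitera, New fat-tail normality test based on conditional second moments with applications to finance, \emph{Statist. Papers} 62 (2021); arXiv:1811.05464.

\bibitem{KP} M.~Kalkbrener, N.~Packham, Correlation under stress in normal variance mixture models, \emph{Math. Finance} 25 (2015), 426--456.

\bibitem{LS} K.~Lange, J.~S.~Sinsheimer, Normal/independent distributions and their applications in robust regression, \emph{J. Comput. Graph. Statist.} 2 (1993), 175--198.

\bibitem{Su} F.~E.~Su, Rental harmony: Sperner's lemma in fair division, \emph{Amer. Math. Monthly} 106 (1999), 930--942.

\bibitem{Wozny} J.~Wo\'zny, P.~Jaworski, D.~Jelito, M.~Pitera, A.~Wy{\l}oma\'nska, Gaussian dependence structure pairwise goodness-of-fit testing based on conditional covariance and the 20/60/20 rule, arXiv:2404.12696 (2024).

\end{thebibliography}
\end{document}
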